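# Extreme Thinning for Poisson Factor Models: Two Counts per Sample Determine the Number of Factors, and Three Determine the Loadings

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A Poisson factor model keeps its factors and loadings when the counts are thinned. This article determines how far thinning can go before that structure becomes impossible to learn. Likelihood theory requires many counts per sample, so that each factor vector can be estimated. We show that this requirement is unnecessary when the loadings are spread over a convex region. With $n$ samples, $p$ variables, and about $m$ counts per sample, the minimax squared error for the loading space is of order $p/\{n\min(m,m^2)\}$, provided that $m\ge p^{\gamma-1}$ for some $\gamma>0$ and the total count is polynomial in $p$. One count per sample on average therefore gives the same rate as if the factors were observed. No parametric law is assumed for the factors, and the rate is attained in polynomial time. The method identifies loadings as the scores whose sum over two counts is determined by the distribution of a third. For bounded $m$, the number of factors can be determined consistently if and only if $nm^2/p\to\infty$. The number of factors can be recovered when no sample has more than two counts, and the loadings when no sample has more than three. Neither number can be lowered.

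**KEYWORDS** Factor analysis; Incidental parameters; Minimax rate; Model selection; Poisson thinning; Sequencing depth

## 1. Introduction

Many count datasets contain a great number of samples and very little information about each. Short messages contain a few words, shopping baskets hold a few products, and a fixed sequencing budget can be divided among ever more cells. The object of interest is often the low-dimensional structure of the variables: how many factors drive them, and how each variable loads on those factors.

The Poisson factor model describes this structure through a low-rank matrix of log-intensities. Chen and Li (2022) and Liu et al. (2023) developed joint likelihood estimation and information criteria for it. Wang et al. (2025) used data thinning (Neufeld et al. 2024) to select the number of factors; see also Kapner and Miller (2026). Their construction works because a thinned count matrix has the same factors and loadings as the original. This remains true for any retention probability, however small, and so raises a basic question: how much of the data is needed to recover the structure?

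Joint likelihood theory applies when the factor vectors can themselves be estimated. For the analogous problem of missing entries, Huang and Gu (2026) reached sampling rates of order $1/\min(n,p)$ up to logarithmic factors, which still leaves a diverging number of observations in each row. With a bounded expected count per sample, a positive fraction of the rows are empty, and no method can estimate the factor vectors. One can instead integrate the factors out against a specified law; see Aitchison and Ho (1989), and Cui and Xu (2026) for marginal likelihood in high dimensions. For normal factors, the logarithm of the co-occurrence matrix has low rank, a fact closely related to the theory of word embeddings (Arora et al. 2016). This property fails for general factors.

More is known when the *mean* matrix has low rank. Two observations per row can determine its row space (Cao, Liang, and Valiant 2023), and sampling rates near $(np)^{-1/2}$ can suffice (Florescu and Perkins 2016; Cai et al. 2021). Three observations identify finite mixtures and topic models (Anandkumar et al. 2014), and three measurements identify continuous latent variables under injectivity conditions (Hu and Schennach 2008). These results do not give rates for the log-linear model. Its mean matrix can have full rank, and its singular vectors are nonlinear functions of the loadings that depend on the unknown factors.

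In this article, we give a polynomial-time method that recovers the number of factors and the loadings without estimating either the factors or their distribution. If a sample has counts at variables $j$ and $k$, the distribution of a further count depends on $(j,k)$ only through the sum of the two loading vectors. We prove that this additivity characterizes the loadings in a stable way. It yields a quadratic form whose near-null space is the loading space, separated from the rest of the spectrum by a gap of constant order.

We then prove lower bounds. They show that the method is minimax rate optimal over a wide range of depths, locate the exact threshold for determining the number of factors at bounded depth, and show that the condition on the spread of the loadings cannot simply be removed.

## 2. Poisson Factor Model for Thinned Count Data

Let $X=(X_{ij})$ be an $n\times p$ matrix of independent counts with

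$$
X_{ij}\sim \text{Poisson}(\pi\phi_{ij}),\qquad \phi_{ij}=\exp(\beta_i+\alpha_j+l_j^\top f_i), \tag{1}
$$

where $f_i,l_j\in\mathbb R^q$ and $q\ge1$ is unknown. All parameters are nonrandom. With $\beta_i=0$, this is the model of Wang et al. (2025) after each count has been retained with probability $\pi$. The $\beta_i$ allow unknown sample-specific size effects.

We call $m=p\pi$ the *depth*. We treat it as known, but only its order matters, since a constant multiple can be absorbed in the $\alpha_j$. Put

$$
n_2=n\min(m,m^2),\qquad n_3=n\min(m,m^3).
$$

Write $|\cdot|$ for the Euclidean norm and $B(x,t)$ for a closed ball. Arrays indexed by variables carry averaged inner products. Thus $\langle g,g'\rangle=p^{-1}\sum_jg_jg_j'$, $\|g\|^2=p^{-1}\sum_j|g_j|^2$, and $\|T\|^2=p^{-2}\sum_{j,k}|T_{jk}|^2$.

An invertible affine change of the loadings can be absorbed in $(\beta_i,f_i)$. The target is therefore the loading space

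$$
\mathcal L=\{(a+v^\top l_j)_{j\le p}:a\in\mathbb R,\ v\in\mathbb R^q\}.
$$

Let $\Delta(\mathcal L,\mathcal L')$ be the ordinary Frobenius distance between the orthogonal projections onto two subspaces.

Given constants $C_0\ge1$ and $\kappa>0$, let $\mathcal P_q$ be the set of parameters with $q$ factors that satisfy the following conditions.

**(C1)** With $b_i=\exp(|\beta_i|+|f_i|)$, we have $n^{-1}\sum_i b_i^{10}\le C_0$ and $\max_j|\alpha_j|\le C_0$.

**(C2)** The empirical covariance matrix of $f_1,\dots,f_n$ is at least $C_0^{-1}I_q$.

**(C3)** The loadings lie in a closed convex set $\Omega$ with $B(0,1/C_0)\subset\Omega\subset B(0,1)$. With $\delta=p^{-\kappa}$, every ball $B(x,\delta)$ with $x\in\Omega$ contains at least $p\delta^q/C_0$ of them.

Set $\mathcal P=\bigcup_q\mathcal P_q$. Conditions (C1) and (C2) force $q\le C_0^2$. For large $C_0$, they hold with probability tending to one for nondegenerate sub-Gaussian factors and size effects, including discrete ones.

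The set $\Omega$ is unknown. Suppose that the loadings are drawn independently from a law on $\Omega$ that dominates a multiple of Lebesgue measure. By Bernstein's inequality on a $\delta/2$-net, (C3) then holds with probability tending to one for $\kappa<1/q$ and large $C_0$. This includes, after rescaling, the uniform loadings in the simulations of Wang et al. (2025). It also allows any fixed proportion of the variables, short of all, to have zero loadings.

Let $\phi_i=(\phi_{i1},\dots,\phi_{ip})^\top$, and define

$$
\psi_a(s)=\frac1n\sum_{i=1}^n\exp(a\beta_i+s^\top f_i)\,\phi_i\in\mathbb R^p,\qquad a=1,2.
$$

The expected frequencies of pairs and triples of counts within a sample are proportional to

$$
\frac1n\sum_i\phi_{ij}\phi_i=e^{\alpha_j}\psi_1(l_j),\qquad
\frac1n\sum_i\phi_{ij}\phi_{ik}\phi_i=e^{\alpha_j+\alpha_k}\psi_2(l_j+l_k). \tag{2}
$$

We call the directions of these vectors the *profiles* of $j$ and of $(j,k)$. The first proposition says that they determine $l_j$ and $l_j+l_k$, although through unknown nonlinear maps. Throughout, $c$ and $C$ denote positive constants that do not depend on $n$, $p$, $m$, or the parameter in $\mathcal P$. All proofs are in the Appendix.

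**Proposition 1.** Assume (C1)–(C3). For large $p$, $a\in\{1,2\}$, and $s,s'\in B(0,4)$,

$$
c|s-s'|\le\left\|\frac{\psi_a(s)}{\|\psi_a(s)\|}-\frac{\psi_a(s')}{\|\psi_a(s')\|}\right\|\le C|s-s'|.
$$

Hence, for $g\in\mathcal L$, the sum $g_j+g_k$ is a function of the profile of $(j,k)$. The next proposition is a quantitative converse. Let $|H|_K$ be the supremum on $B(0,4)$ of the absolute partial derivatives of $H$ of order $K$.

**Proposition 2.** Assume (C3), and fix an integer $K\ge2$. For large $p$, every $g\in\mathbb R^p$, and every $K$ times continuously differentiable $H$ on $B(0,4)$,

$$
\operatorname{dist}(g,\mathcal L)\le C\Big[\frac1{p^2}\sum_{j,k}\{g_j+g_k-H(l_j+l_k)\}^2\Big]^{1/2}+C\delta^{K/(q+2)}|H|_K .
$$

For continuous random variables, an inequality of this type is due to Johnson and Barron (2004), and the proof borrows their combination of integration by parts with a Poincaré inequality. For finitely many loadings, the last term is essential. The sums $l_j+l_k$, $j\le k$, are typically distinct, so any $g$ can be fitted exactly by some rough $H$.

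A link between sums of word vectors and context distributions has been used to explain word analogies (Gittens, Achlioptas, and Mahoney 2017; Allen and Hospedales 2019). Here we use additivity to identify the vectors.

## 3. Determining the Number of Factors and the Loadings

### 3.1. Profiles via Data Thinning

Assign each count independently and uniformly to one of seven folds, and multiply each fold by $7/\pi$. By the thinning property, the resulting rows $y_i^{(1)},\dots,y_i^{(7)}$ are independent and have mean $\phi_i$. Fix an integer $r$ and a number $\gamma\in(0,1)$, and put $d=2r$.

*Step 1: Compress the variables.* Let $\hat\Sigma=n^{-1}\sum_iy_i^{(1)}y_i^{(2)\top}$, and solve the semidefinite program

$$
\hat Z\in\arg\max\{\operatorname{tr}(\hat\Sigma Z):0\preceq Z\preceq I_p,\ \max_jZ_{jj}\le r/p\}.
$$

At most $d$ eigenvalues of $\hat Z$ are $1/2$ or larger. Let $w_1,\dots,w_d$ be the corresponding eigenvectors, orthonormal for $\langle\cdot,\cdot\rangle$ and padded with zero vectors if necessary. Define $Wg=(\langle w_1,g\rangle,\dots,\langle w_d,g\rangle)^\top$.

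Using such a program with Grothendieck's inequality to handle very sparse data follows Guédon and Vershynin (2016).

*Step 2: Embed single variables.* Compute

$$
\hat c_j=\frac1n\sum_iy_{ij}^{(3)}\,Wy_i^{(4)}\in\mathbb R^d .
$$

*Step 3: Estimate the profiles of pairs.* Compute

$$
S_{jk}=\frac1n\sum_iy_{ij}^{(5)}y_{ik}^{(6)}\,Wy_i^{(7)}\in\mathbb R^d .
$$

Most pairs may never be observed, so these vectors must be smoothed. Over all $p^2$ pairs, regress $S_{jk}$ by least squares on the polynomials of degree at most $D=\lceil p^{\gamma/(2d)}\rceil$ in each coordinate of $(\tanh\hat c_j,\tanh\hat c_k)$. Let $\hat T_{jk}$ be the fitted values, and put $\hat\Gamma_{jk}=\hat T_{jk}/|\hat T_{jk}|$. The direction of a zero vector is taken to be any fixed unit vector.

### 3.2. An Additivity Criterion

Fix $A>0$ and an integer $\nu>r$, and let $\|h\|_\nu$ be the norm of the Sobolev space $H^\nu(\mathbb R^d)$. Define

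$$
\tau=\frac p{n_2}+\frac{p^\gamma}{n_3}+p^{-A},\qquad
Q(g)=\min_h\Big[\frac1{p^2}\sum_{j,k}\{g_j+g_k-h(\hat\Gamma_{jk})\}^2+\tau\|h\|_\nu^2\Big].
$$

The criterion $Q$ is a quadratic form on $\mathbb R^p$, computable by kernel ridge regression. It is related to optimal transformations (Breiman and Friedman 1985) and kernel canonical correlation (Bach and Jordan 2002).

Diagonalize $Q$ relative to $\|g\|^2$. Let $\hat{\mathcal L}$ be the span of the eigenvectors with eigenvalue at most $\sqrt\tau$, and put $\hat q=\dim\hat{\mathcal L}-1$.

**Theorem 1.** There are constants $r_0=r_0(C_0)$ and $\nu_0=\nu_0(C_0,\kappa,A)$ with the following property. Fix $r\ge r_0$ and $\nu\ge r+\nu_0$. For all large $p$, all $n$ and $m$, and all $t\ge1$,

$$
\sup_{\mathcal P}\mathbb P(\hat q\ne q)\le C\sqrt\tau,\qquad
\sup_{\mathcal P}\mathbb P\{\Delta^2(\hat{\mathcal L},\mathcal L)>t\tau\}\le C(t^{-1/2}+\sqrt\tau).
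$$

The theorem allows the depth to be bounded or to tend to zero. Any sufficiently large fixed $r$ and $\nu$ give the same rate.

### 3.3. The Number of Factors from Pairs

Triples are not needed if only $q$ is wanted. By Proposition 1, the profiles of single variables fill out a $q$-dimensional surface. We estimate its dimension by a packing number, as in Kégl (2002), after discarding isolated points.

Put $\tilde\Gamma_j=\hat c_j/|\hat c_j|$ and $\rho=\max\{(p/n_2)^{1/(d+4)},1/\ln p\}$. Call $\tilde\Gamma_j$ *dense* if at least $p\rho^{d+1}$ of the $\tilde\Gamma_k$ lie within distance $\rho$ of it. Let $N$ be the size of a maximal $3\rho$-separated set of dense points, chosen greedily. Let $\tilde q$ be the integer nearest to $\ln(N\vee1)/\ln(1/\rho)$.

**Theorem 2.** Let $n,p\to\infty$.

(a) If $n_2/p\to\infty$ and $r\ge r_0$ is fixed, then $\sup_{\mathcal P}\mathbb P(\tilde q\ne q)\to0$.

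(b) If $nm^2/p$ is bounded, then for each $q\ge1$ there are $C_0$ and $\kappa$ such that every test of $\mathcal P_q$ against $\mathcal P_{q+1}$ has maximal error probability at least $1/3$ for large $n$ and $p$.

In particular, for bounded $m$, the number of factors can be determined consistently in every class $\mathcal P$ if and only if $nm^2/p\to\infty$.

The threshold says that the total count $nm$ must exceed $\sqrt{np}$ in order. For $n\gg p$, this is far less than one count per sample.

## 4. Optimality and the Choice of Depth

The next theorem shows that the first two terms of $\tau$ reflect separate obstructions.

**Theorem 3.** Fix $q\ge1$ and $\kappa<1/q$, and let $C_0$ be large enough. For all large $n$ and $p$ and all $m>0$,

$$
\inf_{\tilde{\mathcal L}}\sup_{\mathcal P_q}\mathbb P\left\{\Delta^2(\tilde{\mathcal L},\mathcal L)\ge c\min\Big(1,\frac p{n_2}+\frac1{n_3}\Big)\right\}\ge\frac13 ,
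$$

where the infimum is over all estimators. If the $f_i$ and $\beta_i$ are known, the bound holds with $p/(nm)$ in place of $p/n_2+1/n_3$.

When $m\ge p^{\gamma-1}$ and $nm\le p^A$, we have $\tau\le3p/n_2$. Theorems 1 and 3 then give the exact rate.

**Corollary 1.** In the classes of Theorem 3, suppose that $n,p\to\infty$, $m\ge p^{\gamma-1}$, $nm\le p^A$, and $p/n_2\to0$. The minimax rate in probability for $\Delta^2$ is

$$
\frac{p}{n\min(m,m^2)},
$$

and $\hat{\mathcal L}$ attains it. For $m\ge1$, this is also the minimax rate when the factors are observed.

For a total count polynomial in $p$, the three regimes are as follows.

| Depth | Minimax squared error, capped at one | Limiting resource |
|---|---|---|
| $m\ge1$ | $p/(nm)$ | counts per variable |
| $p^{\gamma-1}\le m\le1$ | $p/(nm^2)$ | pairs per variable |
| $m\le1/p$ | $1/(nm^3)$, up to a factor $p^\gamma$ | total number of triples |

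Here $\gamma$ is arbitrarily small. For a fixed budget $nm$, every depth $m\ge1$ gives the same rate. The loading space thus needs only about one count per *sample*. For comparison, Zhang, Ntranos, and Tse (2020) found that about one read per cell *per gene* is the best allocation for estimating many properties of individual genes.

Two examples separate the roles of pairs and triples. By (C1), for $k\le4$ the probability that some sample has at least $k$ counts is at most $Cnm^k$.

- If $m=p^{-3/4}$ and $n\asymp p^{11/4}$, then with probability tending to one no sample has four counts. The loadings are nevertheless estimated at the optimal rate.
- If $m=p^{-2}$ and $n\asymp p^{11/2}$, then with probability tending to one no sample has three counts. Theorem 2 recovers $q$, while Theorem 3 rules out uniformly consistent estimation of the loadings.

If $nm^2\to0$, so that no sample has two counts, Theorem 2(b) shows that even $q$ is lost.

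These conclusions depend on having many different loading vectors.

**Proposition 3.** Suppose that $m\le n^{-\epsilon}$ for some $\epsilon>0$, that $n\to\infty$, and that $p$ is a multiple of three. Let $q=1$ and let $C_0$ be large enough. If (C3) is replaced by the requirement that the loadings lie in $[-1,1]$ and have empirical variance at least $1/C_0$, then no estimator of $\mathcal L$ is uniformly consistent.

## 5. Poisson Factor Augmented Inverse Regression

Wang et al. (2025) incorporated a response by adding a term $b_j^\top s_{y_i}$ to the log-intensity, where $s_y$ is a known function of the response and, in this section only, $b_j$ denotes its coefficient vector. They proposed $(L,B)^\top X_i$ as a sufficient reduction, where $L$ and $B$ have rows $l_j^\top$ and $b_j^\top$.

This is model (1) with factors $(f_i,s_{y_i})$ and loadings $(l_j,b_j)$. If these augmented vectors satisfy (C1)–(C3), Theorem 1 estimates the column space of $(1_p,L,B)$ with squared error $O_p(\tau)$, and determines its dimension when $\tau\to0$. Their reduction, supplemented by the total count, can therefore be learned at bounded depth. The responses are not used, so unlabeled samples suffice for this step.

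## 6. Discussion

The loadings of a Poisson factor model remain estimable at the known-factor rate even when the factors themselves cannot be estimated. High dimension makes this possible: when many loading vectors fill a region, their pairwise sums nearly coincide often enough to reveal the linear structure.

Several limitations remain. The results are theoretical, the constants may be large, and the direct implementation uses a $p^2\times p^2$ kernel matrix. A scalable version and a practical choice of $r$ require further work. For $m$ of order $1/p$ or smaller, the upper and lower bounds differ by an arbitrarily small power of $p$. Finally, (C3) excludes loadings that form well-separated clusters, and the optimal rates between (C3) and the setting of Proposition 3 are open.

## Appendix: Proofs

### A.1. Consequences of (C3)

Let $U$ be uniform on $\Omega$. Given $U$, let $J$ be uniform on $\{j:|l_j-U|\le\delta\}$. Since $\mathbb P(|U-l_j|\le\delta)\le C\delta^q$, Condition (C3) gives

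$$
|l_J-U|\le\delta,\qquad \mathbb P(J=j)\le C/p\quad\text{for all }j. \tag{3}
$$

By convexity, $\mathbb P(|U-x|\le t/2)\ge(t/4)^q$ for $x\in\Omega$ and $t\le1$. Hence

$$
\#\{j:|l_j-x|\le t\}\ge cpt^q\qquad(x\in\Omega,\ 2\delta\le t\le1). \tag{4}
$$

Also, $p^{-1}\sum_j(a+v^\top l_j)^2\ge c\,\mathbb E(a+v^\top l_J)^2$. Since $\Omega$ contains a fixed ball, for large $p$ this gives

$$
p^{-1}\sum_j(a+v^\top l_j)^2\ge c(a^2+|v|^2). \tag{5}
$$

In particular, $\dim\mathcal L=q+1$.

### A.2. Proof of Proposition 1

The $z$th entry of $\psi_a(s)$ is $\exp\{\alpha_z+\Lambda(s+l_z)\}$, where

$$
\Lambda(x)=\ln\frac1n\sum_i\omega_i(x),\qquad \omega_i(x)=\exp\{(a+1)\beta_i+x^\top f_i\}.
$$

For $|x|\le5$, we have $b_i^{-5}\le\omega_i(x)\le b_i^5$. By (C1) and Jensen's inequality, $\Lambda$ and its derivatives of each order are bounded there. The entries of $\psi_a(s)$ therefore lie in $[c,C]$ and have bounded derivatives. This proves the upper bound.

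The Hessian of $\Lambda$ is the covariance of the $f_i$ under weights proportional to $\omega_i$. Let $\mu$ be the weighted mean, which is bounded. For a unit vector $v$, put $z_i=v^\top(f_i-\mu)$. By (C2) and the Cauchy–Schwarz inequality,

$$
C_0^{-2}\le\Big(\frac1n\sum_iz_i^2\Big)^2\le\Big(\frac1n\sum_i\omega_iz_i^2\Big)\Big(\frac1n\sum_i\frac{z_i^2}{\omega_i}\Big).
$$

The last factor is bounded by (C1), so $\nabla^2\Lambda\succeq cI$.

For $s\ne s'$, put $e=(s-s')/|s-s'|$ and $G(x)=\Lambda(s+x)-\Lambda(s'+x)$. On the unit ball,

$$
e^\top\nabla G\ge c|s-s'|,\qquad|\nabla G|\le C|s-s'|.
$$

The values of $G$ on sufficiently small fixed neighborhoods of $e/C_0$ and $-e/C_0$ in $\Omega$ thus differ by at least $c|s-s'|$. By (4), each neighborhood contains a fixed fraction of the loadings. Hence $p^{-1}\sum_z\{G(l_z)-t\}^2\ge c|s-s'|^2$ for every real $t$.

The two normalized vectors in the proposition have entries in $[c,C]$, and their entrywise log-ratio is $G(l_z)$ minus a constant. The lower bound follows. The constants depend only on $C_0$. ∎

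### A.3. Proof of Proposition 2

Put $R_{jk}=g_j+g_k-H(l_j+l_k)$. Subtracting $a+v^\top l_j$ from $g_j$ and $2a+v^\top s$ from $H(s)$ changes neither $R$ nor $|H|_K$. We may therefore assume that $g\perp\mathcal L$.

Let $\Omega'=(3/2)\Omega$, let $M$ be the supremum of $|\nabla H|$ within distance $2\delta$ of $\Omega'$, and put $e=\|R\|+\delta M$.

*Passage to the continuum.* Let $(U,J)$ and $(U',J')$ be independent copies of the pair in (3). Put $G(x)=\mathbb E(g_J\mid U=x)$. Jensen's inequality and (3) give $\|G\|_{L^2(\Omega)}\le C\|g\|$, and also

$$
\mathbb E\big[\{G(U)+G(U')-H(U+U')\}^2\,1\{U+U'\in\Omega'\}\big]\le Ce^2, \tag{6}
$$

$$
\frac1p\sum_j\mathbb E\big[\{g_j+G(U')-H(l_j+U')\}^2\,1\{U'\in\Omega/2\}\big]\le Ce^2. \tag{7}
$$

The density of $U+U'$ is bounded below on $\Omega'$. Indeed, $s/2\pm z\in\Omega$ whenever $s\in\Omega'$ and $|z|\le1/(4C_0)$.

*Approximate linearity.* Fix a smooth probability density $\omega$ supported inside $B(0,1/(2C_0))$. For $x\in\Omega$, define

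$$
\bar H(x)=\int H(x+z)\omega(z)\,dz,\qquad \bar G=\int G\omega,\qquad v=-\int G\nabla\omega .
$$

Integrate $G(x)+G(z)-H(x+z)$ against $\omega(z)$ and against $\nabla\omega(z)$. Using $\int\nabla\omega=0$, integration by parts, and (6), we obtain

$$
\|G+\bar G-\bar H\|_{L^2(\Omega)}\le Ce,\qquad\|\nabla\bar H-v\|_{L^2(\Omega)}\le Ce .
$$

The Poincaré constant of a convex set is bounded in terms of its diameter. There is thus an affine function $\ell$ with $\|G-\ell\|_{L^2(\Omega)}\le Ce$.

Now $\ell(x)+\ell(z)=2\ell\{(x+z)/2\}$. Hence (6) and the density bound give $\|H-2\ell(\cdot/2)\|_{L^2(\Omega')}\le Ce$. By the Cauchy–Schwarz inequality,

$$
\sup_{x\in\Omega}\Big|\bar H(x)-\ell(x)-\int\ell\omega\Big|\le Ce .
$$

Integrating the expression in (7) against $\omega$ gives $p^{-1}\sum_j\{g_j+\bar G-\bar H(l_j)\}^2\le Ce^2$. Together these show that

$$
\|g\|=\operatorname{dist}(g,\mathcal L)\le Ce. \tag{8}
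$$

Using (6) once more, $\|H\|_{L^2(\Omega')}\le C(\|g\|+e)\le Ce$.

*Removal of the discretization error.* Put $t=\delta^{1/(q+2)}\in[\delta,1]$, and let $x$ be within $2\delta$ of $\Omega'$. By convexity, $\Omega'$ contains a ball of radius $t/C_0$ within distance $Ct$ of $x$. On that ball, $H$ differs from its Taylor polynomial of degree $K-1$ at $x$ by at most $Ct^K|H|_K$. Rescaling and the equivalence of norms on polynomials give

$$
t|\nabla H(x)|\le Ct^{-q/2}\|H\|_{L^2(\Omega')}+Ct^K|H|_K .
$$

Therefore $\delta M\le C\delta^{1/2}e+Ct^K|H|_K$. For large $p$, the first term on the right is at most $e/2$, so $e\le2\|R\|+Ct^K|H|_K$. Substitution in (8) completes the proof. ∎

### A.4. Three Lemmas

For each fold and each fixed $g$,

$$
\operatorname{Var}\langle y_i,g\rangle=\frac7{mp}\sum_j\phi_{ij}g_j^2\le\frac{Cb_i}m\|g\|^2 . \tag{9}
$$

**Lemma 1.** Let $k\in\{2,3\}$, and let $Y_i$ be the tensor product of row $i$ from $k$ distinct folds. For every fixed array $E$ of order $k$,

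$$
\operatorname{Var}\Big(\frac1n\sum_i\langle Y_i,E\rangle\Big)\le\frac{C\|E\|^2}{n_k}.
$$

*Proof.* Let $M_i$ be the operator $g\mapsto\langle\phi_i,g\rangle\phi_i$, and let $V_i$ be the covariance operator of $y_i$. Their norms are at most $Cb_i^2$ and $Cb_i/m$. The covariance operator of $Y_i$ is $(M_i+V_i)^{\otimes k}-M_i^{\otimes k}$, whose norm is at most $Cb_i^6(m^{-1}+m^{-k})$. Sum over the independent rows and use (C1). ∎

Let $P$ be the orthogonal projection onto the span of $w_1,\dots,w_d$, so that $|Wg|=\|Pg\|$. Put $\eta=n^{-1}\sum_i\|(I-P)\phi_i\|^2$.

**Lemma 2.** There is a random variable $\zeta\ge0$ such that

$$
\eta\le Cr^{-2/(q+2)}+8r\zeta,\qquad \mathbb E\zeta\le C\sqrt{p/n_2},
$$

where $C$ depends only on $C_0$.

*Proof.* Let $\Sigma=n^{-1}\sum_i\phi_i\phi_i^\top$ and $\zeta=\max p^{-2}|u^\top(\hat\Sigma-\Sigma)v|$, the maximum being over $u,v\in\{\pm1\}^p$. We have

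$$
\frac{u^\top(\hat\Sigma-\Sigma)v}{p^2}=\frac1n\sum_i\langle y_i^{(1)}-\phi_i,u\rangle\langle y_i^{(2)},v\rangle+\frac1n\sum_i\langle\phi_i,u\rangle\langle y_i^{(2)}-\phi_i,v\rangle .
$$

Consider fixed coefficients with $|t_i(v)|\le t_i$. Symmetrize by subtracting an independent copy of the fold. The difference is a Poisson collection of counts carrying independent fair signs, with at most $Cmb_i$ counts expected in row $i$. Conditional on their locations, the sub-Gaussian maximal inequality over the $4^p$ pairs $(u,v)$ applies. With Jensen's inequality, it gives

$$
\mathbb E\max_{u,v}\Big|\frac1n\sum_it_i(v)\langle y_i-\phi_i,u\rangle\Big|\le\frac C{nm}\Big(p\sum_imb_it_i^2\Big)^{1/2}.
$$

For the first sum, condition on fold 2 and take $t_i=\langle y_i^{(2)},1_p\rangle$, for which $\mathbb Et_i^2\le Cb_i^2(1+1/m)$. For the second, take $t_i=Cb_i$. This proves the bound on $\mathbb E\zeta$.

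Grothendieck's inequality states that $|\sum_{j,k}E_{jk}x_j^\top x_k'|\le2\max_{u,v\in\{\pm1\}^p}u^\top Ev$ for any real matrix $E$ and any vectors of length at most one. A feasible $Z$ is a Gram matrix of vectors with squared length at most $r/p$. Hence $p^{-1}|\operatorname{tr}\{(\hat\Sigma-\Sigma)Z\}|\le2r\zeta$.

Put $\Sigma_0=\Sigma/p$, with eigenvalues $\lambda_a$. Its diagonal entries are at most $C_1/p$ for a constant $C_1$. With $\theta=C_1/r$, the matrix $Z^*=\Sigma_0(\Sigma_0+\theta I)^{-1}\preceq\Sigma_0/\theta$ is feasible. Since $I-P\preceq2(I-\hat Z)$,

$$
\eta=\operatorname{tr}\{\Sigma_0(I-P)\}\le2\operatorname{tr}\{\Sigma_0(I-Z^*)\}+8r\zeta\le2\sum_a\min(\lambda_a,\theta)+8r\zeta .
$$

Partition the unit ball into at most $Ct^{-q}$ cells of diameter at most $t$. Each $\phi_i$ is within $Ctb_i^2$ of the span of the vectors $(e^{\alpha_j}1\{l_j\in\text{cell}\})_j$. The eigenvalues after the largest $Ct^{-q}$ therefore sum to at most $Ct^2$. Thus $\sum_a\min(\lambda_a,\theta)\le C\theta t^{-q}+Ct^2$. Take $t=r^{-1/(q+2)}$. ∎

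**Lemma 3.** There is $\eta_0=\eta_0(C_0)>0$ such that the following hold for large $p$ and $a=1,2$ whenever $\eta\le\eta_0$.

(i) On $B(0,4)$, we have $c\le|W\psi_a(s)|\le C$. The map $\Gamma_a(s)=W\psi_a(s)/|W\psi_a(s)|$ has bounded derivatives of each order and satisfies $|\Gamma_a(s)-\Gamma_a(s')|\ge c|s-s'|$.

(ii) There is a smooth map $H_a:\mathbb R^d\to B(0,a+1)$, supported in $B(0,2)$ and with bounded derivatives of each order, such that $H_a\{\Gamma_a(s)\}=s$ for $|s|\le a$.

All bounds are uniform in $W$ and over $\mathcal P$.

*Proof.* By the Cauchy–Schwarz inequality and (C1), $(I-P)\psi_a(s)$ and its first derivatives have norm at most $C\sqrt\eta$, with $C$ depending only on $C_0$. Away from the origin, the map $x\mapsto x/\|x\|$ has derivative bounds that do not depend on the dimension. For small $\eta_0$, therefore, $\|P\psi_a(s)\|\ge c$, and

$$
P\psi_a/\|P\psi_a\|-\psi_a/\|\psi_a\|
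$$

has Lipschitz constant at most $C\sqrt{\eta_0}$. Since $W$ is an isometry on the range of $P$, part (i) follows from Proposition 1 and the derivative bounds in its proof.

For (ii), fix $s_0\in B(0,a)$. By (i), the derivative of $\Gamma_a$ at $s_0$ has a left inverse $E$ of bounded norm. The map $E\Gamma_a$ has identity derivative at $s_0$. By the inverse function theorem, it is invertible on a ball of fixed radius, at most one, about $s_0$, and the inverse has bounded derivatives.

Composing this inverse with $E$ gives a smooth map on a ball of fixed radius about $\Gamma_a(s_0)$. If that radius is small enough, the lower Lipschitz bound shows that the map returns $s$ at every point $\Gamma_a(s)$ in the ball.

Cover $\Gamma_a\{B(0,a)\}$ by a bounded number of such balls of half the radius. Combine the local maps using smooth nonnegative weights whose sum is one on this set and at most one elsewhere. The result is $H_a$. ∎

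Choose $r_0$ so that the first term in Lemma 2 is at most $\eta_0/2$. For fixed $r\ge r_0$, the event $\mathcal E=\{\eta\le\eta_0\}$ depends only on folds 1 and 2, and

$$
\mathbb P(\mathcal E^c)\le C\sqrt{p/n_2}. \tag{10}
$$

In the proofs of Theorems 1 and 2(a), we condition on these two folds and work on $\mathcal E$.

### A.5. Proof of Theorem 1

*Accuracy of the profiles.* By (2), the means of $\hat c_j$ and $S_{jk}$ are

$$
c_j=e^{\alpha_j}W\psi_1(l_j),\qquad T_{jk}=e^{\alpha_j+\alpha_k}W\psi_2(l_j+l_k).
$$

Apply Lemma 1 to the arrays $e\otimes w_a$, with $e$ ranging over an orthonormal basis of $\mathbb R^p$. This gives

$$
\mathbb E\Big(\frac1p\sum_j|\hat c_j-c_j|^2\Big)\le Cp/n_2 . \tag{11}
$$

For nonzero $u,u'\in\mathbb R^d$, put $x=H_1(u/|u|)$ and $x'=H_1(u'/|u'|)$, and define

$$
F(u,u')=\frac{|u||u'|}{|W\psi_1(x)||W\psi_1(x')|}\,W\psi_2(x+x').
$$

Then $T_{jk}=F(c_j,c_k)$. The norms $|c_j|$ are bounded above and away from zero. Multiplying by a cutoff, we may therefore assume that $F$ has fixed compact support and bounded derivatives of each order.

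In the variables $(\tanh u,\tanh u')$, the function $F$ is smooth on $[-1,1]^{2d}$. By Jackson's theorem, it has a polynomial approximation of degree $D$ with uniform error at most $C_KD^{-K}$, for every $K$. Choose $K$ so that this error is at most $Cp^{-A/2}$.

Let $\Pi$ be the least squares projection in Step 3. Evaluating the approximating polynomial at the estimated points, and using that $F$ is Lipschitz, gives

$$
\|(I-\Pi)T\|^2\le\frac Cp\sum_j|\hat c_j-c_j|^2+Cp^{-A}.
$$

The projection $\Pi$ is independent of folds 5–7 and has rank at most $(D+1)^{2d}\le Cp^\gamma$ in each of the $d$ coordinates. Lemma 1 gives $\mathbb E\|\Pi(S-T)\|^2\le Cp^\gamma/n_3$. Hence $\mathbb E\|\hat T-T\|^2\le C\tau$.

Since $|T_{jk}|\ge c$, we have $|\hat\Gamma_{jk}-\Gamma_2(l_j+l_k)|\le C|\hat T_{jk}-T_{jk}|$. Define

$$
\varepsilon^2=\frac1{p^2}\sum_{j,k}|\hat\Gamma_{jk}-\Gamma_2(l_j+l_k)|^2,\qquad V=1+\varepsilon^2/\tau .
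$$

We have shown that $\mathbb EV\le C$.

*The criterion is small on $\mathcal L$.* Let $g_j=a+v^\top l_j$. Take $h=2a\chi+v^\top H_2$, where $\chi$ is a fixed smooth cutoff equal to one on the unit sphere. Then $h\{\Gamma_2(l_j+l_k)\}=g_j+g_k$. By (5), both $\|h\|_\nu$ and the Lipschitz constant of $h$ are at most $C\|g\|$. Thus

$$
Q(g)\le CV\tau\|g\|^2\qquad(g\in\mathcal L). \tag{12}
$$

*The criterion controls the distance to $\mathcal L$.* Choose an integer $K\ge2$ with $2\kappa K/(C_0^2+2)\ge A$, and put $\nu_0=K+1$. Since $\nu>K+d/2$, Sobolev embedding bounds all derivatives of $h$ up to order $K$ by $C\|h\|_\nu$.

Apply Proposition 2 with $H=h\circ\Gamma_2$. For any $g$ and $h$,

$$
\operatorname{dist}^2(g,\mathcal L)\le\frac C{p^2}\sum_{j,k}\{g_j+g_k-h(\hat\Gamma_{jk})\}^2+C(\varepsilon^2+p^{-A})\|h\|_\nu^2 .
$$

Taking the minimizing $h$ gives

$$
\operatorname{dist}^2(g,\mathcal L)\le CVQ(g)\qquad(g\in\mathbb R^p). \tag{13}
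$$

*Conclusion.* By (12), (13), and the min–max principle, the smallest $q+1$ eigenvalues of $Q$ are at most $CV\tau$, and all others are at least $1/(CV)$. If $CV<\tau^{-1/2}$, then $\hat q=q$. In that case, for orthonormal eigenvectors $g^{(0)},\dots,g^{(q)}$ spanning $\hat{\mathcal L}$,

$$
\Delta^2(\hat{\mathcal L},\mathcal L)=2\sum_{a=0}^q\operatorname{dist}^2(g^{(a)},\mathcal L)\le CV^2\tau .
$$

Markov's inequality for $V$, together with (10), proves both assertions. ∎

### A.6. Proof of Theorem 2

*Part (a).* We have $\rho\to0$ and $\delta/\rho\to0$, and Lemma 3 implies $q\le d$. Call $j$ bad if $|\tilde\Gamma_j-\Gamma_1(l_j)|>\rho/4$. By (11), the expected fraction of bad indices is at most $C\rho^{d+2}$. With probability at least $1-C\rho$, fewer than $p\rho^{d+1}$ indices are bad. Assume that this event occurs.

Every dense point is then within $5\rho/4$ of $\Gamma_1(\Omega)$. The $N$ selected points thus give $N$ points of $\Gamma_1(\Omega)$ separated by $\rho/2$. Their preimages are separated by $c\rho$, so $N\le C\rho^{-q}$.

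Conversely, fix $x\in\Omega$. By (4), at least $cp\rho^q\ge2p\rho^{d+1}$ indices satisfy $|\Gamma_1(l_j)-\Gamma_1(x)|\le\rho/4$. At least $p\rho^{d+1}$ of these are not bad. Their estimated profiles lie within $\rho/2$ of $\Gamma_1(x)$, and so are dense.

By maximality, the balls of radius $4\rho$ about the selected points cover $\Gamma_1(\Omega)$. Each ball has a preimage of diameter at most $C\rho$, so $N\ge c\rho^{-q}$. It follows that $\ln N/\ln(1/\rho)=q+o(1)$ uniformly.

*Part (b).* Draw the $l_j$ independently and uniformly from $B(0,1/2)$, and the $f_i$ from $\{\pm1\}^q$. Put $\phi_{ij}=\exp(l_j^\top f_i)$ and reveal these quantities. Under the null hypothesis, the intensities are $\pi\phi_{ij}$. Under the alternative, they are

$$
\pi\phi_{ij}(1+\xi_i\tanh v_j)=\pi\phi_{ij}\exp(\xi_iv_j-\ln\cosh v_j),
$$

where the $\xi_i$ are independent fair signs and the $v_j$ are independent and uniform on $[-t,t]$, for a fixed $t\le1/2$. For $\kappa<1/(q+1)$ and large $C_0=C_0(q,t)$, the two random parameters belong to $\mathcal P_q$ and $\mathcal P_{q+1}$ with probability tending to one.

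Let $\Phi=(\phi_{ij})$. The second moment of the likelihood ratio under the null is $\mathbb E\exp(\pi x^\top\Phi y)$. Here $x_i=\xi_i\xi_i'$ and $y_j=\tanh v_j\tanh v_j'$, and primes denote independent copies.

These variables are independent and symmetric, with $|x_i|\le1$ and $|y_j|\le t^2$. Replacing first $x$ and then $y$ by centered normal vectors with variances $1$ and $t^4$ can only increase the expectation. If $\sigma_a$ are the singular values of $\Phi$, the second moment is therefore at most

$$
\prod_a(1-\pi^2t^4\sigma_a^2)^{-1/2}\le\Big(1-\pi^2t^4\sum_{i,j}\phi_{ij}^2\Big)^{-1/2}\le(1-3t^4nm^2/p)^{-1/2}
$$

for small $t$. Choose $t$ so that the total variation distance is at most $1/5$. The average error of any test is then at least $2/5$, and restricting to the two classes changes this by $o(1)$. ∎

### A.7. Proof of Theorem 3

*Construction.* Let $u_0=1/(8\sqrt q)$. Choose $u_1,\dots,u_p\in[-u_0,u_0]^q$ as follows.

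- The first $\lfloor(p/2)^{1/q}\rfloor^q$ form an equally spaced symmetric product grid spanning the cube.
- The next $\lfloor p/4\rfloor$ pairs are $\pm t\sigma_be_1$, where $\sigma_b\in\{0,1\}$ and $0<t\le u_0$.
- The rest are zero.

For $0\le\theta\le1/2$, let the $\xi_{ia}$ be independent, equal to $e^\theta$ with probability $1/(1+e^{2\theta})$ and to $-e^{-\theta}$ otherwise. They have mean zero and variance one for every $\theta$. Put

$$
\phi_{ij}=\prod_{a=1}^q(1+u_{ja}\xi_{ia}).
$$

This is model (1) with $\beta_i=0$, bounded $\alpha_j$, $f_{ia}=\operatorname{sign}\xi_{ia}$, and

$$
l_{ja}=\lambda_\theta(u_{ja}),\qquad\lambda_\theta(u)=\frac12\ln\frac{1+e^\theta u}{1-e^{-\theta}u}.
$$

For large $C_0$ and $p$, Conditions (C1) and (C3) hold, the latter because of the grid. Condition (C2) holds with probability tending to one, uniformly in $\theta$. It suffices to prove an error probability of at least $2/5$ in this random-factor experiment.

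By symmetry, $\sum_j\phi_{ij}=p$. The total $N$ of a row is therefore Poisson with mean $m$, independently of its factors. Given $N$ and the factors, the counts fall independently on the variables with probabilities $\phi_{ij}/p$.

*The term $p/n_2$.* Set $\theta=0$ and vary $\sigma$. Given $N\le1$, the law of a row does not depend on $\sigma$. Given $N\ge2$, revealing the factors shows that the Kullback–Leibler divergence between two choices of $\sigma$ is at most $CNt^2$. Since $\mathbb E(N1\{N\ge2\})\le\min(m,m^2)$, the divergence for the whole matrix is at most $Cn_2t^2$.

By the Varshamov–Gilbert bound, there are $e^{cp}$ vectors $\sigma$ with pairwise Hamming distances at least $cp$. For two of them, let $g$ and $g'$ be the first columns of the loading matrices $L$ and $L'$. Then $\|g-g'\|\ge ct$.

The two matrices agree on the grid. Restricting to it gives $\|g-a1_p-L'v\|\ge c(|a|+|v-e_1|)$ for all $a$ and $v$. The triangle inequality then gives $\|g-g'\|\le C\operatorname{dist}(g,\mathcal L')$, so $\Delta(\mathcal L,\mathcal L')\ge ct$.

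Take $t^2=c'\min(1,p/n_2)$ with $c'$ small. Fano's inequality (Tsybakov 2009, chap. 2) gives the required bound. If the factors are revealed, the divergence is at most $Cnmt^2$, and the same argument proves the last assertion of the theorem.

*The term $1/n_3$.* Set $\sigma=0$ and compare $\theta$ with $0$. The moments

$$
\mathbb E\phi_{ij}=1,\qquad\mathbb E\phi_{ij}\phi_{ik}=\prod_a(1+u_{ja}u_{ka})
$$

do not depend on $\theta$, so the two row laws agree given $N\le2$. Given $N\ge3$, the divergence between the joint laws of the factors and counts is at most $C(1+N)\theta^2$. Since $\mathbb E(N1\{N\ge3\})\le\min(m,m^3)$, the total divergence is at most $Cn_3\theta^2$.

On the other hand,

$$
\lambda_\theta(u)=\operatorname{artanh}u-\theta\frac{u^2}{1-u^2}+O(\theta^2).
$$

The vector with entries $u_{j1}^2/(1-u_{j1}^2)$ has empirical variance bounded below. By symmetry, both it and $1_p$ are orthogonal to the loading columns at $\theta=0$. The two loading spaces are therefore at distance at least $c\theta$ for small $\theta$.

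Take $\theta^2=c'\min(1,1/n_3)$ and apply the two-point testing bound with Pinsker's inequality. The larger of the two lower bounds gives the theorem. ∎

### A.8. Proof of Proposition 3

Choose $K$ so that $nm^{K+1}\to0$. Divide the variables into three equal groups with loadings $0$, $1/2$, and $x$, where $x\in(1/2,1)$ is irrational. Take $\alpha_j=0$, and choose $\beta_i$ so that $\sum_j\phi_{ij}=p$. Given a factor $f\in[-1,1]$, the group probabilities are proportional to $(1,e^{f/2},e^{xf})$.

Let $M_x(f)$ be the vector of monomials of degree $K$ in these probabilities. Its coordinates are linearly independent functions, because the exponents $a/2+bx$ are distinct for distinct integer pairs $(a,b)$. For $x'$ near $x$, the Gram matrix $G=\int_{-1}^1M_{x'}M_{x'}^\top$ thus has a bounded inverse. Define

$$
h(f)=\frac12+\frac12M_{x'}(f)^\top G^{-1}\int_{-1}^1(M_x-M_{x'}).
$$

Then $\int M_{x'}h=\frac12\int M_x$. The multinomial theorem gives $\int h=1$, and $h\ge1/4$ for a fixed $x'\ne x$ close enough to $x$.

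Draw the factors uniformly in the model with $x$, and from $h$ in the model with $x'$. The required conditions hold with probability tending to one. The row total is Poisson with mean $m$ in both models, and the row laws agree given any total at most $K$.

The total variation distance between the two experiments is therefore at most $nm^{K+1}\to0$. Their loading spaces remain a fixed positive distance apart, so no estimator is consistent for both. ∎
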